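# A ONE-COIN PROOF OF THE FINITE-WINDOW NO-FREE-LUNCH: EXACT CONFORMAL MISS PROBABILITIES BEHIND AN I.I.D. WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a calibration window fail to reveal whether a conformal threshold is safe? Anonymous (2026) shows that, for every window length $B$ and rank $k$, two stationary ergodic score processes can share a calibration law while their miss probabilities straddle the nominal level. That proof designs periodic words for each rank and counts their phases. We replace the design and the counting by one formula: read every $B$-th toss of a $p$-coin as a binary digit, and transform the resulting number to be uniform. The calibration scores are then i.i.d. uniform for every $p$, and the miss probability is $(B-k+p)/B$ at all ranks simultaneously. Two values of $p$ give the theorem with its exact constants. Letting $p$ approach $0$ and $1$ raises the estimation lower bound from $1/[2(B+1)]$ to $1/(2B)$, which is optimal for this calibration law.

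## 1 INTRODUCTION

Split conformal prediction compares a future score $S_{B+1}$ with the $k$-th smallest of $B$ calibration scores. For exchangeable scores, the future score exceeds this threshold with probability at most $(B+1-k)/(B+1)$ (Vovk et al., 2005). For stationary scores the bound can fail. The central result of Anonymous (2026, Theorems 2.6–2.7), which we call the source paper, is that the calibration window cannot certify the bound even when it holds.

**The existing route and what it requires.** The source proof builds blocks from three kinds of symbols, in proportions that force a chosen symbol to have rank $k$. It arranges $2(B+1)$ such blocks in two cyclic orders. It then matches the window frequencies, identifies the threshold in each window, and counts misses for each kind of future symbol.

**Our contribution: a uniform rank plus one coin.** Suppose that any $B$ consecutive scores are i.i.d. uniform. The calibration law is then fixed, and the rank of $S_{B+1}$ among $S_2,\ldots,S_{B+1}$ is uniform. Only the comparison of $S_{B+1}$ with $S_1$ remains free. We let an independent coin decide it.

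**Contributions.**

- **P1. Strict-rank obstruction** (Theorems 2.1–2.2). One family of processes, which does not depend on $k$, yields every conclusion and constant of source Theorems 2.6–2.7. The complete proof is in Sections 2.1–2.2.
- **P2. Optimal constant** (Corollary 2.3). The same family determines the minimax risk for the i.i.d. uniform calibration law.
- **P3. Companion functional** (Theorem 2.4). The minimax values in source Theorems 2.4–2.5 follow without de Bruijn cycles, at every lag at least as long as the observed window.

**Proof-level comparison.** Table 1 compares the new argument with the source's, which is the only earlier proof we know.

Table 1: What each proof has to establish, and how.

| Step | Source proof | This proof |
|---|---|---|
| Construction | Two words of length $2B(B+1)$ for each $k$ | One binary expansion for all $k$ |
| Equal calibration laws | Count amplitudes at each offset | The scores use disjoint coins |
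| Threshold | Pin it with $k-1$ zeros and $B-k$ sentinels | Never located |
| Miss probability | Three symbol cases, then ascent counts | A uniform rank plus one coin |
| Straddling the level | Two margin identities | Compare $p$ with $k/(B+1)$ |

**Related work.** Our building block is the time reversal of the Bernoulli autoregression studied by Andrews (1984). Its distribution function is the classical one for biased binary digits (Billingsley, 1995, Section 31). Chains in which an independent coin sets the direction of each step also appear in Diaconis & Freedman (1999). Section 2.4 discusses the closest conformal results.

**What this paper is *not*.** We do not claim the obstruction as new. We reprove it with different witness processes. Because the source statement also names its own periodic pair, Appendix A.2 checks that pair for completeness. The main proof uses nothing from the appendix.

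## 2 STRICT-RANK CONFORMAL CALIBRATION

### 2.1 SETUP AND ASSUMPTIONS

Fix integers $1\le k\le B$. The observation is $O_B=(S_1,\ldots,S_B)$, and $S_{(k)}$ is its $k$-th smallest entry. The strict miss probability and the nominal level are

$$\mu(P)=P\{S_{B+1}>S_{(k)}\},\qquad \alpha_B^{\mathrm{rank}}=\frac{B+1-k}{B+1}.$$

Estimators, tests and bounds are functions of $O_B$ and independent randomness. A bound $U$ is *pointwise $(1-\delta)$-honest* if $P\{U\ge\mu(P)\}\ge1-\delta$ for every process $P$ under consideration.

A miss occurs exactly when at least $k$ calibration scores lie strictly below $S_{B+1}$. With $R=\#\{2\le j\le B:S_j<S_{B+1}\}$, this reads

$$\mu(P)=P\{R\ge k\}+P\{R=k-1,\ S_1<S_{B+1}\}.\tag{1}$$

We use two textbook facts. If $X$ has a continuous distribution function $F$, then $F(X)$ is uniform on $[0,1]$. If $(\xi_t)$ is i.i.d. and $g$ is measurable, then the sequence $g(\xi_t,\xi_{t+1},\ldots)$ is stationary and ergodic (Durrett, 2019, Section 6.1).

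### 2.2 THE COIN FAMILY AND THE RELEASE OBSTRUCTION

**Theorem 2.1** (Prescribed miss probability behind an i.i.d. window). *For every $B\ge1$ and $p\in(0,1)$ there is a stationary ergodic process $P_p$ under which any $B$ consecutive scores are i.i.d. uniform on $[0,1]$ and*

$$\mu(P_p)=\frac{B-k+p}{B}\qquad\text{for all }1\le k\le B.\tag{2}$$

*Proof.* Let $(\xi_t)$ be i.i.d. bits, each equal to $0$ with probability $p$. Define

$$X_t=0.\xi_t\,\xi_{t+B}\,\xi_{t+2B}\ldots\ \ \text{(in binary)},\qquad S_t=F(X_t),$$

where $F$ is the distribution function of $X_1$. Each infinite digit string has probability zero and each finite one has positive probability, so $F$ is continuous and strictly increasing on $[0,1]$. Hence $(S_t)$ is stationary and ergodic with uniform marginals. Any $B$ consecutive scores use disjoint sets of bits, so they are independent.

The number $X_1=(\xi_1+X_{B+1})/2$ lies midway between $\xi_1$ and $X_{B+1}$, and $0<X_{B+1}<1$ almost surely. So, almost surely, $S_1<S_{B+1}$ exactly when $\xi_1=0$. The scores $S_2,\ldots,S_{B+1}$ are i.i.d. uniform and do not involve $\xi_1$. Thus $R$ is uniform on $\{0,\ldots,B-1\}$ and independent of $\xi_1$, and (1) equals $(B-k)/B+p/B$. □

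**Theorem 2.2** (Strict-miss boundary at every rank; Anonymous, 2026). *Fix $1\le k\le B$ and $q>B+1$, and put $s=B-k$. There are stationary ergodic $[0,1]$-valued processes $P_+$ and $P_-$, with the same law of $O_B$, whose miss probabilities satisfy*

$$\mu_-=\frac sB+\frac1{qB}\ <\ \alpha_B^{\mathrm{rank}}\ <\ \mu_+=\frac sB+\frac{q-1}{qB}.$$

*Over this pair:*

(a) *Every estimator of $\mu$ has maximum absolute risk at least $(\mu_+-\mu_-)/2$.*

(b) *The randomized minimax testing error is $1/2$.*

(c) *Every pointwise $(1-\delta)$-honest $U$ satisfies $U\ge\mu_+$ with probability at least $1-\delta$ under both processes. A rule that releases only when $U\le\alpha_B^{\mathrm{rank}}$ therefore refuses under $P_-$ with probability at least $1-\delta$.*

*Proof.* Take $P_-=P_{1/q}$ and $P_+=P_{1-1/q}$. The right side of (2) increases with $p$ and equals $\alpha_B^{\mathrm{rank}}$ at $p=k/(B+1)$, which lies strictly between $1/q$ and $1-1/q$. This proves the display.

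The rest is Le Cam's two-point argument (Yu, 1997), as in the source. Every statistic has the same law under $P_+$ and $P_-$. Taking expectations in $|T-\mu_+|+|T-\mu_-|\ge\mu_+-\mu_-$ gives (a). The two error probabilities of any test sum to one, and a fair guess makes both $1/2$, which gives (b). Finally, $P_-\{U\ge\mu_+\}=P_+\{U\ge\mu_+\}\ge1-\delta$ gives (c). □

**Exact constants.** The choice $q=2(B+1)$ gives the two probabilities of source Theorem 2.7, with separation $1/(B+1)$ and risk bound $1/[2(B+1)]$. The choice $B=k=9$, $q=18$ gives the values $17/162$, $1/162$ and $4/81$ of source Theorem 2.6. This completes the proof of the main theorem.

### 2.3 SHARPNESS AND THE SCORE-BLOCK FUNCTIONAL

**Corollary 2.3** (Exact minimax risk). *Let $\mathcal C$ be the class of stationary ergodic processes for which $O_B$ is i.i.d. uniform on $[0,1]$. Then*

$$\inf_T\sup_{P\in\mathcal C}\mathbb E_P|T-\mu(P)|=\frac1{2B}.$$

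*Proof.* For $P\in\mathcal C$, stationarity makes $S_2,\ldots,S_{B+1}$ i.i.d. uniform, so $R$ is uniform. By (1), $\mu(P)\in[s/B,(s+1)/B]$. The midpoint of this interval has error at most $1/(2B)$. For the lower bound, let $q\to\infty$ in Theorem 2.2(a), whose witnesses belong to $\mathcal C$. □

The source also studies the discrepancy

$$\Delta_{B,h}(P)=\mathrm{TV}\Big(\mathcal L(S_1,S_{1+h},\ldots,S_{1+Bh}),\ \mathcal L(S_1)^{\otimes(B+1)}\Big),$$

with observation $O_n=(S_1,\ldots,S_n)$. Its Theorems 2.4–2.5 are the case $h=2^n$ of the following statement. Write $P_{\mathrm{iid}}$ for the law of i.i.d. fair bits.

**Theorem 2.4** (Block discrepancy at every unobserved lag). *Fix $h\ge n\ge1$ and $B\ge1$, and put $D=1-2^{-B}$. Over stationary ergodic binary processes with uniform marginal:*

(a) *$0\le\Delta_{B,h}\le D$, and the minimax absolute risk for $\Delta_{B,h}$ is $D/2$.*

(b) *Testing $\Delta_{B,h}=0$ against $\Delta_{B,h}=D$ has minimax error $1/2$.*

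(c) *Every pointwise $(1-\delta)$-honest upper bound $U$ for $\Delta_{B,h}$ has $P_{\mathrm{iid}}\{U\ge D\}\ge1-\delta$.*

*For $B=1$ the restriction on the marginal can be dropped. For $h=2^n$, a single process in the class has both an i.i.d. $n$-window and $\Delta_{B,h}=D$.*

Appendix A.3 gives the proof.

### 2.4 CLOSEST RESULTS, AND WHAT IS BORROWED

- **The source construction** (Anonymous, 2026). *Borrowed:* the statement of Theorem 2.2, and the idea of hiding the difference between two processes in the frequency of ascents at lag $B$. *Not implied:* an i.i.d. calibration law, a single family for all ranks, or Corollary 2.3.
- **Split conformal prediction for time series** (Barber & Pananjady, 2026). They bound coverage loss using the stability of quantiles under deletion of scores. *Borrowed:* identity (1) is a one-score instance of that deletion idea. *Not used:* their switch coefficients and coverage bounds.
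- **Coverage without mixing** (Zhai et al., 2026). They use the fair-coin Bernoulli autoregression as a non-mixing example covered by their guarantees. *Shared:* that building block. *Different here:* we interleave $B$ copies and vary the bias while keeping the window law fixed.

## 3 LIMITATIONS AND CONCLUSION

The source proof is entirely finite, whereas ours uses an infinite coin sequence and the two standard facts in Section 2.1. Our witnesses are continuous-valued and, like the periodic ones, are not $\beta$-mixing. Proposition A.1 shows that truncation and rounding make them finite-valued and finitely dependent without weakening the bounds of Theorem 2.2. Corollary 2.3 asserts optimality only for the i.i.d. uniform calibration law. We do not revisit the source's positive coverage results.

The obstruction comes down to one comparison. An i.i.d. window fixes the law of the future score's rank against all calibration scores but the first, and the comparison with the first can be a coin of any bias.

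## REPRODUCIBILITY STATEMENT

Every constant is derived in the text. No claim depends on simulation or computer enumeration.

## APPENDIX

## A OTHER WITNESSES AND THE COMPANION PROOF

### A.1 A Finite-Valued, Finitely Dependent Version

**Proposition A.1** (Truncation and rounding). *In the setting of Theorem 2.2, there are two stationary ergodic, finite-valued, finitely dependent processes with the same i.i.d. law of $O_B$, one with miss probability below $\mu_-$ and the other above $\mu_+$. Conclusions (a)–(c) hold for them with the same constants.*

*Proof.* Fix $p$. Let $(V_t)$ be i.i.d. with distribution function $F$, independent of the bits, and put

$$X_t^{(m)}=\sum_{j=0}^{m-1}2^{-j-1}\xi_{t+jB}+2^{-m}V_t,\qquad S_t^{(m)}=\frac{\lceil mF(X_t^{(m)})\rceil}{m}.$$

We have replaced the tail of the expansion by an independent copy, so $X_t^{(m)}$ still has distribution function $F$. Any $B$ consecutive scores are therefore i.i.d. uniform on $\{1/m,\ldots,1\}$, whatever $p$ is. The process is stationary and ergodic as before. Its past and future are independent at lags greater than $(m-1)B$.

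Since $|X_t^{(m)}-X_t|\le2^{-m}$ and $F$ is continuous, $S_t^{(m)}\to S_t$. Almost surely $S_{B+1}$ differs from each of $S_1,\ldots,S_B$, so the miss indicators converge. By bounded convergence, the miss probability tends to (2). Choose one $p<1/q$, one $p>1-1/q$, and a common large $m$. The two-point argument then applies unchanged. □

### A.2 The Periodic Pair Named in the Source Statement

This subsection is the source's own count, expressed through (1). For an integer $q>B+1$, concatenate the blocks $v\,0^{k-1}(q+1)^s$ with amplitudes $v=1,\ldots,q$ in increasing or decreasing order. Repeat periodically and choose a uniform phase. Each law is uniform on one finite shift orbit, hence stationary and ergodic. Dividing by $q+1$ changes no comparison.

A $B$-window is determined by the value and position of its one amplitude. In both orders this pair is uniform on $\{1,\ldots,q\}\times\{1,\ldots,B\}$, so the calibration laws agree.

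In (1), $R\ge k$ holds exactly when $S_{B+1}=q+1$, which has probability $s/B$. The event $S_1<S_{B+1}$ requires both scores to be amplitudes, and then $R=k-1$. It occurs at $q-1$ of the $qB$ phases in the increasing order, and at one phase in the decreasing order. The miss probabilities are thus $\mu_+$ and $\mu_-$, and (a)–(c) follow as in Theorem 2.2.

### A.3 Proof of Theorem 2.4

**Lower bounds.** Source Theorem 2.8 averages over periodic words $x$. We append the bitwise complement $\bar x$, which makes the resulting bounds exact.

For $x\in\{0,1\}^h$, let $Q_x$ repeat $x\bar x$ with a uniform phase. This process is stationary and ergodic, has uniform marginal, and satisfies $S_{t+h}=1-S_t$. The vector $(S_1,S_{1+h},\ldots,S_{1+Bh})$ is uniform on the two alternating strings, so

$$\Delta_{B,h}(Q_x)=1-2\cdot2^{-(B+1)}=D,\qquad\text{while}\qquad\Delta_{B,h}(P_{\mathrm{iid}})=0.$$

At any fixed phase, $O_n$ reads $n\le h$ distinct coordinates of $x$, some of them complemented. Averaging its law under $Q_x$ over uniform $x$ therefore gives exactly its law under $P_{\mathrm{iid}}$. For any estimator $T$, test $\phi$ and honest bound $U$,

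$$\mathbb E_{\mathrm{iid}}|T|+\operatorname{avg}_x\mathbb E_{Q_x}|T-D|\ge D,$$

$$P_{\mathrm{iid}}\{\phi=1\}+\operatorname{avg}_xQ_x\{\phi=0\}=1,$$

$$P_{\mathrm{iid}}\{U\ge D\}=\operatorname{avg}_xQ_x\{U\ge D\}\ge1-\delta.$$

A maximum is at least an average, so these prove (c) and the lower bounds in (a) and (b).

**Upper bounds.** These are as in the source. With uniform marginals, each atom $w_z$ of the joint law is at most $1/2$. Hence

$$1-\Delta_{B,h}=\sum_z\min\{w_z,2^{-B-1}\}\ge\sum_z2^{-B}w_z=2^{-B}.$$

For $B=1$ and any binary marginal, $\Delta_{1,h}=2|\mathrm{Cov}(S_1,S_{1+h})|\le1/2$. The constant estimator $D/2$ and a fair guess attain the lower bounds.

**A single witness at $h=2^n$.** Only this clause uses a de Bruijn cycle (de Bruijn, 1946). We include the classical cycle-joining proof (see Fredricksen, 1982).

Consider permutations $\sigma$ of $\{0,1\}^n$ that map $\{0u,1u\}$ onto $\{u0,u1\}$ for every word $u$ of length $n-1$. Rotation is one such permutation. Choose one with the fewest cycles. If $0u$ and $1u$ lay on different cycles, exchanging their images would merge those cycles. So $0u,1u,u0,u1$ share a cycle for every $u$. Any word can be turned into any other by $n$ steps that drop the first bit and append a bit, so $\sigma$ is a single cycle.

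Let $W$ be uniform on $\{0,1\}^n$, and let $S_t$ be the first bit of $\sigma^{t-1}W$. This process is stationary and ergodic, with $O_n=W$ and $S_{t+2^n}=S_t$. Its $B+1$ sampled scores are uniform on the two constant strings, so $\Delta_{B,2^n}=D$. □
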